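# Minrank and the Effective Mixtures of Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many visible units a Boltzmann machine (BM) needs in order to use its hidden states. A fully connected BM with $N$ hidden units attains $2^N$ effective mixtures with a single visible unit. We show that, for other connection patterns, the requirement is controlled by the minrank of the graph of hidden connections. As many visible units as the minrank always suffice. Conversely, a BM with $n$ visible units and $2^{N-\Delta}$ effective mixtures forces a noise-tolerant minrank of $O(n+\Delta+1)$, whatever its weights. This determines the order of the requirement in two settings. If a fixed fraction of the hidden connections of a soft-deep BM of fixed width is deleted at random, the requirement rises from a constant to $\Theta(N/\log N)$. If cycles of an even length $\ell$ are forbidden, the least possible requirement is $\Theta(N/\ell)$. Below these thresholds, the fraction of usable hidden states is exponentially small in the threshold.

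## 1 Introduction

A distributed representation is useful to the extent that different inputs select different combinations of features. For feedforward networks, this is commonly measured by counting linear regions [2]. Kiwaki [1] carried the idea over to BMs. He counted the linear regions of the hard-min free energy and called their number the *number of effective mixtures*. It is at most $2^N$ for $N$ hidden units, and he showed that soft-deep BMs (sDBMs) can attain this bound.

His construction splits the hidden units into fully connected groups and gives each group its own visible unit. It is natural to ask what happens when connections are missing. Given the graph of hidden connections, how many visible units are needed to use all, or nearly all, of the hidden states?

The bounds known to us say little about this question. Freezing the units outside an independent set of size $\alpha$ leaves a restricted BM, so [1] gives the bound $2^{N-\alpha}\sum_{j\le n}\binom{\alpha}{j}$ for $n$ visible units. This is vacuous once $n\ge\alpha$, and $\alpha$ is only logarithmic for a dense random graph. Without visible units, Spink [5] bounds the number of strict local minima by $\binom{N}{\lfloor N/2\rfloor}$. Related bounds for Boolean networks use feedback sets and codes [6].

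Our contributions are threefold. First, we attain $2^N$ effective mixtures whenever $n$ is at least an ordered version of the minrank. This can require far fewer visible units than fully connected groups do. Second, we prove a converse, which is our main result: every BM with nearly $2^N$ effective mixtures yields a low-rank matrix that nearly fits its graph. Finally, we apply both results to randomly pruned sDBMs and to BMs with a forbidden cycle length.

The applications build on work about minrank [7, 8, 11, 12] and the inertia bound [9, 10]. That work concerns matrices with prescribed zeros. The new step here is to obtain a matrix from nothing more than a count of binary states.

## 2 BMs on a Hidden Graph

Let $G$ be a graph on the hidden units $1,\dots,N$. We write $i\nsim j$ when $i$ and $j$ are distinct and not adjacent. A BM on $G$ with $n$ visible units has the energy
$$
E(v,h)=-\tfrac12h^\top Jh-h^\top(Wv+b)-a^\top v,\qquad h\in\{-1,1\}^N, \tag{1}
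$$
where $J$ is symmetric, $J_{ii}=0$, and $J_{ij}=0$ for $i\nsim j$. The parameters are otherwise arbitrary. Using $\{0,1\}$ units instead only reparametrizes the model, up to an additive constant.

An sDBM with $L$ hidden layers of $M$ units is the case where $G$ is complete $L$-partite with parts of size $M$.

The hard-min free energy is $\hat F(v)=\min_hE(v,h)$. As in [1], its linear regions are counted over $v\in\mathbb R^n$.

**Definition 1.** $R_n(G)$ is the largest number of linear regions of $\hat F$ among BMs on $G$ with $n$ visible units. A hidden state is *effective* if it is the unique minimizer of $E(v,\cdot)$ for some $v$.

$R_n(G)$ is also the largest possible number of effective states. Indeed, distinct effective states give distinct regions. Conversely, pick a generic point in each region. The sets of minimizers at these points are disjoint, and a small generic change of $b$ selects one state from each set.

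## 3 Quantifying the Demand for Visible Units

This section states our results and explains the ideas behind them. Complete proofs are in the appendix. The letter $c$ denotes a positive absolute constant, which may differ between statements.

### 3.1 Two Relaxations of Minrank

The real minrank of $G$ is the least rank of a real matrix $A$ with unit diagonal and $A_{ij}=0$ for $i\nsim j$ [3]. It is at most the number of cliques needed to cover $G$. We relax the zero pattern in two ways.

**Definition 2.** Consider real $N\times N$ matrices $A$ with unit diagonal.

- The *ordered minrank* $\operatorname{omr}(G)$ is the least rank of such an $A$ for which, under some ordering of the units, $A_{ij}=0$ whenever $j<i$ and $i\nsim j$.
- The *noisy minrank* $\operatorname{mr}_K(G)$ is the least rank of such an $A$ with $\sum_{j:\,j\nsim i}A_{ij}^2\le K$ for every $i$.

Both are at most the minrank. Neither places any bound on the entries that lie on edges.

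### 3.2 Effective Mixtures of a General BM

We begin with the construction.

**Theorem 3.** *If $n\ge\operatorname{omr}(G)$, then $R_n(G)=2^N$.*

The visible vector serves as a linear index code [4]. Each hidden unit recovers its own bit from $v$ after subtracting the contributions of its earlier neighbors. Separating the scales of the weights, in the spirit of [1], turns this sequential decoding into a global energy minimum.

The gain over fully connected groups is unbounded. Take one hidden unit for each pair $1\le a<b\le t$, and connect all units except those of the form $(a,b)$ and $(b,d)$. The complement is a shift graph, whose chromatic number is well known to be $\lceil\log_2t\rceil$. So that many groups are needed. Now order the units by their first coordinate. The matrix
$$
A_{(a,b),(a',b')}=\frac{b'-a}{b-a}
$$
shows that $\operatorname{omr}(G)\le2$, so two visible units suffice for every $t$.

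Our main result shows that low rank is also necessary, even for an approximate count.

**Theorem 4.** *There are absolute constants $K,c>0$ such that, for every graph $G$ and every $n$,*
$$
\log_2R_n(G)\le N+n+1-c\cdot\operatorname{mr}_K(G).
$$

From now on $K$ denotes this constant.

The difficulty is that the weights may lie on arbitrarily many scales, and the input that selects a state may depend on that state in any way. We measure each unit against the typical size of its own input. On that scale, every large direction of $J$ confines the effective states and costs a constant amount of entropy. Hence $J$ is a low-rank matrix plus a remainder with bounded rows. A second argument shows that most diagonal entries of the remainder are bounded away from zero. Since $J$ has zero diagonal, the low-rank part must cancel them, and this gives the required matrix.

### 3.3 Effective Mixtures of a Pruned sDBM

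We first apply these results to random connection patterns.

**Lemma 5.** *Let $1/N\le p<1$. With probability $1-O(N^{-4})$, the random graph $G(N,p)$ satisfies*
$$
\operatorname{mr}_K(G)\ge c\,\frac{N\ln(1/p)}{\ln N}.
$$

For exact real minrank this order is due to Alon, Balla, Gishboliner, Mond and Mousset [8], following Golovnev, Regev and Weinstein [7]. Chen and Zhang [10] recently proved the order $N/\log N$ for the inertia bound at fixed $p$. Lemma 5 is the noise-tolerant form that Theorem 4 requires, and we claim no priority for its technique. The proof compresses the matrix and takes a union bound, as in [7]. It uses a scaling in the style of Forster [14] and the log-determinant potential of Christiano [13].

**Theorem 6.** *Fix $M\ge1$ and $0<p<1$. In an sDBM with $L$ hidden layers of $M$ units, retain each hidden–hidden connection independently with probability $p$. Let $G$ be the resulting graph, and put $N=ML$ and $\lambda=N\ln(1/p)/\ln N$. With probability tending to one as $L\to\infty$,*
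$$
R_n(G)=2^N\quad\text{for all }n\ge\lambda,
\qquad
R_n(G)\le2^{N-c\lambda}\quad\text{for all }n\le c\lambda .
$$

The unpruned sDBM needs only $M$ visible units [1]. Deleting one percent of its hidden connections raises the requirement to order $N/\log N$. This holds although all the remaining weights may be chosen after the deletion.

### 3.4 Effective Mixtures of a BM with a Forbidden Cycle

Connections that bypass a layer create triangles, which a deep BM does not have. One might therefore expect triangles to be essential for an efficient representation. In fact it is the even cycles that cannot be spared.

**Lemma 7.** *If $\ell\ge4$ is even and $G$ has no cycle of length $\ell$, then $\operatorname{mr}_K(G)\ge cN/\ell$.*

The proof adapts the scaling and fourth-moment argument that Kwan and Wigderson [9] used for the inertia of graphs without 4-cycles.

**Theorem 8.** *Let $\ell\ge3$.*

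1. *If $\ell$ is even, every $G$ without a cycle of length $\ell$ satisfies*
$$
\log_2R_n(G)\le(1-c/\ell)N+n+1.
$$
*Some such $G$ has $R_n(G)=2^N$ at $n=\lceil N/(\ell-1)\rceil$.*

2. *If $\ell$ is odd, then for every $N$ some $G$ without odd cycles of length at most $\ell$ has $R_n(G)=2^N$ for all $n\ge4N^{1-1/(2\ell^2)}$.*

Thus a triangle-free BM can use every hidden state with $o(N)$ visible units. With $o(N)$ visible units and no hidden 4-cycles, a BM has at most $(2-c)^N$ effective mixtures. This includes graphs whose independence number is only $O(N^{3/4})$ [9].

Graphs of small minrank without short odd cycles, as needed in part 2, are due to Codenotti, Pudlák and Resta [11] for $\ell=3$ and to Haviv [12] in general. We include a short version of the construction.

## 4 Remarks

Our upper bounds also hold for the states selected by binary inputs. The construction in Theorem 3, like that of [1], uses real inputs and weights on many scales. We do not know whether $\operatorname{omr}$ and $\operatorname{mr}_K$ agree up to a constant factor on all graphs.

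### 4.1 Stable States

The proof of Theorem 4 uses only stability under single flips, and does not use the symmetry of $J$. With $n=0$, it bounds the number of strict fixed points of any threshold network on $G$ without self-loops. In particular, it bounds the number of strict local minima of any quadratic function with interaction graph $G$.

The bound is $2^{N+1-cN/\ell}$ when an even cycle length $\ell$ is forbidden, and $2^{N-cN/\log N}$ for almost all graphs. On these graphs it replaces the saving of order $\sqrt N$ in [5] by an exponential or nearly exponential one. The savings in the exponent are optimal up to factors $O(\log\ell)$ and $O(\log\log N)$ respectively. To see this, place the extremal function of [5] on disjoint cliques.

### 4.2 The Exact Count

When every state must be effective, there is a necessary condition with no unspecified constant. The *inertia bound* of $G$ is the least number of nonnegative eigenvalues of a real symmetric matrix supported on the edges of $G$.

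**Proposition 9.** *If $R_n(G)=2^N$, then $n$ is at least the inertia bound of $G$.*

The least $n$ with $R_n(G)=2^N$ therefore lies between the inertia bound and the real minrank. For example, it is at least $N/4$ when $G$ has girth at least five, by [9, Theorem 1.7]. Unlike Theorem 4, this does not say how many states are lost.

## 5 Conclusion

We asked how many visible units a given pattern of hidden connections needs in order to use its states. Ordered minrank gives a sufficient number, and noisy minrank gives a necessary one, even when only a small fraction of the states is to be used. The two bounds have the same order for randomly pruned sDBMs and for the best graphs without a given even cycle. The efficiency of sDBMs thus depends on an algebraic property of their connection pattern that light random pruning destroys.

## Appendix A: Proofs

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and trace norms.

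### A.1 On a General BM

**Proof of Theorem 3.** Take the ordering and the matrix of Definition 2, and write $A_{ij}=w_i\cdot z_j$ with $w_i,z_j\in\mathbb R^n$. Choose $\delta>0$ so small that $\sum_{j>i}\delta^j|A_{ij}|\le\delta^i/2$ for all $i$. For $0<\eta<1$ put
$$
\phi_i(v,x)=w_i\cdot v-\sum_{j<i}\delta^jA_{ij}x_j,
\qquad
E(v,x)=-\sum_i\eta^ix_i\phi_i(v,x).
$$
The coefficient of $x_ix_j$ vanishes when $i\nsim j$, so this is a BM on $G$.

Given $h$, let $v=\sum_j\delta^jh_jz_j$. Suppose that $x\ne h$ first differs from $h$ at position $i$. Then the first $i-1$ terms of $E(v,x)$ and $E(v,h)$ agree, and
$$
h_i\phi_i(v,x)=h_i\phi_i(v,h)=h_i\sum_{j\ge i}\delta^jA_{ij}h_j\ge\delta^i/2 .
$$
Hence $E(v,x)-E(v,h)\ge\eta^i\delta^i-O(\eta^{i+1})$, where the implied constant depends only on $A$ and $\delta$. For small $\eta$ this is positive for all $x\neq h$. So every $h$ is effective. ∎

For Theorem 4 we use the following standard facts. Here $\mathbb P$ is the uniform measure on the cube, and $H$ is the binary entropy function in nats.

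- **Hanson–Wright inequality [16].** There is an absolute $c_0>0$ such that, for every real square matrix $Q\neq0$ and $t>0$,
$$
\mathbb P\big(|h^\top Qh-\operatorname{tr}Q|\ge t\big)\le2\exp\Big(-c_0\min\Big\{\frac{t^2}{\|Q\|_F^2},\frac t{\|Q\|}\Big\}\Big).
$$
- **Hoeffding's inequality.** A sum of $m$ independent uniform signs is at least $t\ge0$ with probability at most $e^{-t^2/(2m)}$.
- **Orthant count [17].** A $d$-dimensional subspace of $\mathbb R^m$ meets at most $2\sum_{j<d}\binom{m-1}j$ open orthants.
- **Binomial sums.** For $0<\rho\le1/2$, we have $\sum_{j\le\rho m}\binom mj\le e^{H(\rho)m}$.

**Proof of Theorem 4.** Let $S$ be the set of effective states of a BM on $G$, with $|S|=R_n(G)=2^{N-\Delta}$. Put $k=n+1+\Delta$. We must show that $\operatorname{mr}_K(G)=O(k)$. All constants in this proof are absolute.

For each $h\in S$, choose an input $v(h)$ that selects it, and let $f(h)=Jh+Wv(h)+b$. Flipping a single unit raises the energy, so
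$$
h_if_i(h)>0\ \text{ for all }i,\qquad f(h)\in Jh+U, \tag{2}
$$
where $U$ is a fixed subspace of dimension at most $n+1$. Let $\mu$ be the uniform measure on $S$. For every event $\mathcal A$,
$$
\mu(\mathcal A)\le2^\Delta\,\mathbb P(\mathcal A). \tag{3}
$$

Fix $0<\varepsilon\le1/12$ with $H(2\varepsilon)\le c_0/32$. Let $d_i>0$ be the least number with $\mu(|f_i|>d_i)\le\varepsilon$. Divide $f_i$, the $i$th row of $J$ and the $i$th coordinate of $U$ by $d_i$. This preserves (2) and the zero pattern of $J$, and gives
$$
\mu(|f_i|>1)\le\varepsilon\le\mu(|f_i|\ge1). \tag{4}
$$

*Step 1: outside a subspace of dimension $O(k)$, the rows of $J$ are bounded.*

We select rows by maximal volume, as in [18]. Let $\operatorname{vol}(I)$ be the $|I|$-dimensional volume spanned by the rows of $J$ indexed by $I$, with $\operatorname{vol}(\emptyset)=1$. Choose $I$ to maximize $4^{-|I|}\operatorname{vol}(I)$, and put $m=|I|$. By maximality:

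- every row of $J$ is within distance $4$ of the span of the rows in $I$;
- every row in $I$ is at distance at least $4$ from the span of the other rows in $I$.

We claim that $m=O(k)$. We may assume $m\ge8(n+1)$.

Fix $T\subseteq I$ with $|T|\ge(1-2\varepsilon)m$, and let $J_T$ consist of the rows in $T$. Each diagonal entry of $(J_TJ_T^\top)^{-1}$ is the inverse squared distance from one row to the span of the others. So the trace of this matrix is at most $|T|/16$. It follows that at most $|T|/4$ singular values of $J_T$ are smaller than $2$.

Inside the span of the left singular vectors with singular value at least $2$, let $Y$ be the subspace orthogonal to the restriction of $U$ to $T$. Put $Z=J_T^\top Y$. Then
$$
m\ge\dim Z=\dim Y\ge\tfrac34\cdot\tfrac56\,m-\tfrac18\,m=\tfrac12\,m .
$$
Suppose that $h\in S$ has $|f_i(h)|\le1$ for all $i\in T$. For $z=J_T^\top y$ with $y\in Y$, (2) gives
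$$
|z\cdot h|=|y\cdot f_T(h)|\le\|y\|\sqrt m\le\tfrac12\|z\|\sqrt m .
$$
So the orthogonal projection $P_Z$ satisfies $h^\top P_Zh\le m/4$, whereas $\operatorname{tr}P_Z\ge m/2$. By Hanson–Wright, this event has $\mathbb P$-probability at most $2e^{-c_0m/16}$.

By (4) and Markov's inequality, at least half of the states in $S$ satisfy the supposition for some $T$. There are at most $e^{c_0m/32}$ choices of $T$. Thus (3) yields
$$
\tfrac12\le2^{\Delta+1}e^{-c_0m/32},
$$
which proves the claim.

Let the $i$th row $B_i$ of $B$ be the component of the $i$th row of $J$ orthogonal to the rows in $I$. Put $U'=U+\operatorname{im}(J-B)$. For some constant $C_1$,
$$
\|B_i\|\le4,\qquad
\operatorname{rank}(J-B)\le\dim U'\le C_1k,\qquad
f(h)\in Bh+U'. \tag{5}
$$

*Step 2: all but $O(k)$ diagonal entries of $B$ are at least $\beta=\varepsilon/12$.*

Put $\Gamma=9/\beta$. Choose $0<\rho<1/4$ with $H(\rho)\le\beta^2/(4\Gamma^2)$, and put $\tau=\max\{16/\beta,\sqrt{32/\rho}\}$. Let $I'=\{i:B_{ii}<\beta\}$, and now write $m=|I'|$. We may assume $m\ge2C_1k/\rho$.

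Replace the rows of $B$ outside $I'$ by zero. The resulting matrix has squared Frobenius norm at most $16m$ and trace at most $\beta m$. Split its singular value decomposition as $Q+Q'$, where $Q'$ carries the singular values larger than $\tau$. Both parts vanish on the rows outside $I'$, and
$$
\operatorname{rank}Q'\le\frac{16m}{\tau^2}\le\frac{\rho m}2,
\qquad
|\operatorname{tr}Q'|\le\|Q'\|_*\le\frac{16m}\tau\le\beta m .
$$
Therefore $\operatorname{tr}Q\le2\beta m$, $\|Q\|\le\tau$ and $\|Q\|_F^2\le16m$. By (5), on the coordinates in $I'$ we have
$$
f(h)=Qh+y(h),
$$
where $y(h)$ lies in a fixed subspace $U''\subseteq\mathbb R^{I'}$ of dimension at most $\rho m$.

Consider three conditions on $h$:

- (a) $h^\top Qh\le3\beta m$.
- (b) $\|Qh\|^2\le17m$.
- (c) $\sum_{i\in I'}\sigma_ih_i\le\beta m/\Gamma$ for the sign vector $\sigma$ of every open orthant met by $U''+\mathbb R\mathbf 1$.

Hanson–Wright, applied to $Q$ and $Q^\top Q$, shows that (a) and (b) each fail with probability at most $2e^{-\Omega(m)}$. Condition (c) involves at most $2e^{H(\rho)m}$ sign vectors, and each violates it with probability at most $e^{-\beta^2m/(2\Gamma^2)}$. So all three conditions hold outside an event of $\mathbb P$-probability at most $6e^{-c_1m}$, for some $c_1>0$.

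Suppose that $h\in S$ satisfies all three, and write $y=y(h)$. We have no control over the size of $y$, so we clip it to $[-\Gamma,\Gamma]$ using
$$
\psi(t)=\max\{-\Gamma,\min\{t,\Gamma\}\}=\frac12\int_{-\Gamma}^{\Gamma}\operatorname{sgn}(t-\theta)\,d\theta .
$$
For almost every $\theta$, the vector $y-\theta\mathbf 1$ lies in one of the orthants in (c). Hence
$$
\sum_{i\in I'}h_i\psi(y_i)\le\beta m. \tag{6}
$$

For a lower bound, put $g_i=\min\{|f_i(h)|,1\}$ and $x_i=h_i(Qh)_i$. By (2), $h_iy_i\ge g_i-x_i$. The function $\psi$ is odd and nondecreasing, and $\psi(t)\ge t-t^2/(4\Gamma)$ for all real $t$. With (a) and (b), this gives
$$
\sum_{i\in I'}h_i\psi(y_i)
\ge\sum_{i\in I'}g_i-h^\top Qh-\frac{2m+2\|Qh\|^2}{4\Gamma}
\ge\sum_{i\in I'}g_i-4\beta m .
$$
Comparing with (6), we obtain $\sum_{i\in I'}g_i\le5\beta m<\varepsilon m/2$.

On the other hand, $\sum_{i\in I'}g_i$ is always at most $m$, and by (4) its $\mu$-mean is at least $\varepsilon m$. It is therefore at least $\varepsilon m/2$ with $\mu$-probability at least $\varepsilon/2$. All these states violate (a), (b) or (c). By (3),
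$$
\varepsilon/2\le6\cdot2^\Delta e^{-c_1m},
$$
so $m=O(k)$.

*Step 3: the matrix.*

For $i\notin I'$, let the $i$th row of $A$ be the $i$th row of $B-J$ divided by $B_{ii}$. For $i\in I'$, let it be the $i$th standard basis vector. Since $J_{ii}=0$, the diagonal entries of $A$ equal one. Since $J_{ij}=0$ for $i\nsim j$, (5) gives
$$
\sum_{j:\,j\nsim i}A_{ij}^2\le16/\beta^2=:K .
$$
Finally, $\operatorname{rank}A\le C_1k+|I'|=O(k)$. ∎

The next two lemmas start from the same matrix. Let $r=\operatorname{mr}_K(G)$, let $A$ attain it, and put $A_0=(A+A^\top)/2$. Summing over ordered pairs, we have
$$
(A_0)_{ii}=1,\qquad\operatorname{rank}A_0\le2r,\qquad\sum_{i\nsim j}(A_0)_{ij}^2\le KN. \tag{7}
$$

### A.2 On a Pruned sDBM

**Proof of Lemma 5.** We define a family of sets of pairs that does not depend on $G$. We then show that the large entries of a rescaled $A_0$ lie in members of this family with short descriptions.

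*Step 1: the family.*

Let $\mathcal E$ be the set of positive semidefinite $2N\times2N$ matrices with unit diagonal. On $\mathcal E$, the function $\Phi(\Sigma)=\ln\det(I+\Sigma)$ takes values in $[0,2N\ln2]$. Write $P=I+\Sigma$. The second derivative of $\Phi$ in a symmetric direction $\Psi$ is
$$
-\|P^{-1/2}\Psi P^{-1/2}\|_F^2\le-\frac{\Psi_{ab}^2}{P_{aa}P_{bb}}=-\frac{\Psi_{ab}^2}4
$$
for every $a,b$. Hence, if $\Sigma$ maximizes $\Phi$ on a convex subset of $\mathcal E$ that contains $\Sigma'$, then
$$
\Phi(\Sigma')\le\Phi(\Sigma)-(\Sigma'_{ab}-\Sigma_{ab})^2/8. \tag{8}
$$

Put $\theta_s=2^{-s}$ for $1\le s\le s_0=\lceil\log_2N\rceil$. Divide $[-1,1]$ into at most $8N$ closed intervals of length $\theta_{s_0}/2$. A *constraint* requires one entry $\Sigma_{i,N+j}$ to lie in one of these intervals. There are at most $8N^3$ constraints.

For a list $\mathcal C$ of constraints that can be satisfied in $\mathcal E$, let $X(\mathcal C)$ be the upper right block of the unique constrained maximizer of $\Phi$. Define
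$$
\Omega(\mathcal C,s)=\{(i,j):i<j,\ |X(\mathcal C)_{ij}|>2\theta_s\}.
$$

Put $\Lambda=5\ln N/\ln(1/p)\ge5$. We claim that, with probability $1-O(N^{-4})$, the following holds for all $s$, all $\mathcal C$ and all lists $\mathcal D$ of pairs:
$$
\text{if }\Omega(\mathcal C,s)\setminus\mathcal D\text{ consists of edges, its size is at most }\Lambda(|\mathcal C|+|\mathcal D|+1). \tag{9}
$$
Indeed, there are at most $s_0(9N^3)^t$ choices with $|\mathcal C|+|\mathcal D|=t$. Each violates (9) with probability at most $p^{\Lambda(t+1)}=N^{-5(t+1)}$. Summing over $t\ge0$ proves the claim. Fix a graph that satisfies (9).

*Step 2: rescaling.*

Minimize $\|DA_0D\|_*-2\sum_i\ln D_{ii}$ over positive diagonal matrices $D$. A minimizer exists because $\|DA_0D\|_*\ge\sum_iD_{ii}^2$. Let $X=DA_0D$ at the minimizer, and write $|X|=(X^2)^{1/2}$.

Splitting $X$ into its positive and negative parts shows that $\|FXF\|_*\le\operatorname{tr}(F|X|F)$ for every positive diagonal $F$, with equality at $F=I$. So $F=I$ minimizes $\sum_i(F_{ii}^2|X|_{ii}-2\ln F_{ii})$. This forces $|X|_{ii}=1$ for all $i$.

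Consequently $\|X\|_*=N$ and $D_{ii}^2=X_{ii}\le1$. By (7),
$$
\|X\|_F^2\ge\frac{N^2}{2r},\qquad
\sum_{i\nsim j}X_{ij}^2\le KN,\qquad
\Sigma^*=\begin{pmatrix}|X|&X\\X&|X|\end{pmatrix}\in\mathcal E. \tag{10}
$$

*Step 3: describing $X$.*

Start with the empty list and proceed in stages $s=1,\dots,s_0$. In stage $s$, as long as some entry has $|X(\mathcal C)_{ij}-X_{ij}|>\theta_s$, append a constraint on that entry which $\Sigma^*$ satisfies. The entry then moves by at least $\theta_s/2$. By (8), the constrained maximum of $\Phi$ falls by at least $\theta_s^2/32$, so each stage ends.

Let $\mathcal C_s$ be the list after stage $s$, and let $t_s$ be its length, with $t_0=0$. Then $\sum_s(t_s-t_{s-1})\theta_s^2\le64N\ln2$. Summing a geometric series gives
$$
\sum_st_s\theta_s^2\le60N .
$$

Let $e_s$ be the number of non-edges in $\Omega_s=\Omega(\mathcal C_s,s)$. Each of them has $|X_{ij}|>\theta_s$, so (10) gives
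$$
\sum_se_s\theta_s^2\le\frac43\sum_{i<j,\ i\nsim j}X_{ij}^2\le KN .
$$
By (9), $\Omega_s$ contains at most $\Lambda(t_s+e_s+1)$ edges.

Consider an edge with $|X_{ij}|>3\theta_{s_0}$, and take the least $s$ with $|X_{ij}|>3\theta_s$. The edge belongs to $\Omega_s$, and $|X_{ij}|\le6\theta_s$. All the other edges together contribute at most $9$ to $\|X\|_F^2$. Therefore
$$
\|X\|_F^2\le N+KN+9+72\Lambda\sum_s(t_s+e_s+1)\theta_s^2=O(\Lambda N).
$$
With (10), this gives $r\ge cN/\Lambda$. ∎

**Proof of Theorem 6.** We can generate $G$ as a spanning subgraph of $G(N,p)$, and deleting edges cannot increase $R_n$. Theorem 4 and Lemma 5 therefore give $\log_2R_n(G)\le N+n+1-c'\lambda$ for all $n$, with an absolute $c'>0$. Since $\lambda\to\infty$, the upper bound follows with $c=c'/3$.

For the other statement, split the units into $M$ groups, each with one unit from every layer. Each group induces a copy of $G(L,p)$. By Bollobás [15], such a graph can be covered by $(1+o(1))L\ln(1/p)/(2\ln L)$ cliques with probability tending to one. Hence $\operatorname{omr}(G)\le(1/2+o(1))\lambda$, and Theorem 3 applies. ∎

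### A.3 On a BM with a Forbidden Cycle

**Proof of Lemma 7.** Put $\kappa=K+1$. Let $Y_0$ agree with $A_0$ on the edges and vanish elsewhere. By (7), $\|A_0-Y_0\|_F^2\le\kappa N$. Choose $x\in(0,1]^N$ to minimize
$$
\sum_{i,j}(Y_0)_{ij}^2\,x_ix_j-8\kappa\sum_i\ln x_i .
$$
A minimizer exists because the function tends to infinity as any $x_i\to0$. Put $D=\operatorname{diag}(\sqrt{x_i})$, $X=DA_0D$ and $Y=DY_0D$.

The first-order conditions say that row $i$ of $Y$ has squared norm at most $4\kappa$, with equality if $x_i<1$. Moreover, $\|X-Y\|_F^2\le\kappa N$ and $\operatorname{rank}X\le2r$.

Suppose first that $x_i=1$ for at least half of the indices. Then $\operatorname{tr}X\ge N/2$ and $\|X\|_F^2\le5\kappa N$. So $2r\ge(\operatorname{tr}X)^2/\|X\|_F^2\ge N/(20\kappa)$, and we are done.

Otherwise $\|Y\|_F^2\ge2\kappa N$. By the Eckart–Young theorem, the $2r$ largest squared singular values of $Y$ sum to at least $\kappa N$. The Cauchy–Schwarz inequality then gives
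$$
\kappa^2N^2\le2r\operatorname{tr}Y^4. \tag{11}
$$

To bound the trace, fix $i$. Let $Y^{(i)}$ be $Y$ with all rows set to zero except those of the neighbors of $i$. Its support is a bipartite graph between rows and columns.

This graph has no subgraph of minimum degree at least $\ell$. In such a subgraph we could start at a row and greedily build a path through $\ell-1$ distinct units, all different from $i$. Since $\ell-1$ is odd, the path would also end at a row. Both ends would then be neighbors of $i$, giving a cycle of length $\ell$ in $G$.

By repeatedly removing a row or column of degree less than $\ell$, we can thus write $Y^{(i)}=P+Q$. Here $P$ has at most $\ell$ nonzero entries per row, $Q$ has at most $\ell$ per column, and their supports are disjoint. For any vector $z$,
$$
\|Pz\|^2\le\ell\sum_{a,b}P_{ab}^2z_b^2\le4\kappa\ell\|z\|^2 .
$$
The same holds for $Q^\top$, so $\|Y^{(i)}\|^2\le16\kappa\ell$.

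Row $i$ of $Y^2$ equals row $i$ of $Y$ multiplied by $Y^{(i)}$. Its squared norm is therefore at most $64\kappa^2\ell$. Hence $\operatorname{tr}Y^4\le64\kappa^2\ell N$, and (11) gives $r\ge N/(128\ell)$. ∎

**Proof of Theorem 8.** The bound in part 1 follows from Theorem 4 and Lemma 7. For the example, apply Theorem 3 to a disjoint union of $\lceil N/(\ell-1)\rceil$ cliques, each of size at most $\ell-1$.

For part 2, choose $q$ with $2^{q-2}<N\le2^{q-1}$. Take as units any $N$ vectors of even weight in $\{0,1\}^q$. Connect $x$ and $y$ when their Hamming distance $d(x,y)$ exceeds $(1-1/\ell)q$.

Crossing an edge complements the vector and then changes fewer than $q/\ell$ coordinates. So a walk of odd length at most $\ell$ ends at distance less than $q$ from the complement of its starting point. It cannot be closed.

Put $t=\lfloor(1-1/\ell)q/2\rfloor$ and
$$
A_{xy}=\prod_{j=1}^t\Big(1-\frac{d(x,y)}{2j}\Big).
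$$
This matrix has unit diagonal. It vanishes on non-adjacent pairs because all distances are even. Each row is a polynomial in $y$ of degree at most $t$. By Hoeffding's inequality,
$$
\operatorname{rank}A\le\sum_{j\le t}\binom qj\le2^qe^{-q/(2\ell^2)}\le4N^{1-1/(2\ell^2)} .
$$
Theorem 3 completes the proof. ∎

### A.4 On the Exact Count

**Proof of Proposition 9.** Take a BM in which every state is effective, and put $V=\ker W^\top$. We may assume $n<N$, so that $\dim V\ge N-n>0$.

Let $u\in V$ be nonzero, and let $h$ satisfy $u_ih_i\ge0$ for all $i$. Pairing $u$ with $f(h)=Jh+Wv(h)+b$ and using (2) gives $u^\top(Jh+b)>0$. Adding the same inequality for $(-u,-h)$ gives $u^\top Jh>0$.

Now let $X$ be positive semidefinite, with trace one and range in $V$. Take $u$ to be a centered Gaussian vector with covariance $X$, and put $h_j=\operatorname{sgn}u_j$, with $\operatorname{sgn}0=1$. Then
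$$
0<\mathbb E\,u^\top Jh=\sqrt{\frac2\pi}\sum_{j:\,X_{jj}>0}\frac{(JX)_{jj}}{\sqrt{X_{jj}}}.
$$
So $\max_j(JX)_{jj}>0$ throughout the compact convex set of such $X$. By the minimax theorem, a single nonnegative diagonal matrix $D$ satisfies $\operatorname{tr}(DJX)>0$ for all of them.

The symmetric matrix $-(DJ+JD)$ is therefore negative definite on $V$. It is supported on the edges of $G$ and has at most $n$ nonnegative eigenvalues. ∎
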